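\documentclass[10pt,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Trec}{T_{\mathrm{rec}}}

\title{Collision-Free Schedule Acquisition from Acknowledgments Alone: Linear Startup and Near-Linear Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reservation protocols can be slow near full utilization: with $n$ nodes and a period of $n$ slots, role-protected slotted ALOHA needs order $n^2$ slots to become collision-free. We show that this slowdown is not forced by the feedback. We consider anonymous finite-state nodes on an error-free collision channel. They observe only their own acknowledgments, and the period lies between $n$ and a constant multiple of $n$. From a common start, the optimal mean acquisition time is $\Theta(n)$. From arbitrary states and without a common clock, a collision-free schedule can be recovered in $O(n\log\log n)$ slots on average. This order is optimal among protocols whose nodes make a bounded long-run number of attempts per period when no acknowledgments arrive. One protocol attains both bounds, so spare slots improve neither order. It signals through deliberate collisions and uses $O(n)$ bits of working memory at an elected node; a variant with $O(\log n)$ bits per node recovers in $O(n\log n)$ slots. If reservations are permanent and the period is $n$, the optimal worst-case recovery time is $\Theta(n^2/\log n)$, where the initial reservations are assumed not to conflict.
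\end{abstract}

\section{Introduction}

Saturated transmitters can turn random access into time division by reusing the slots in which they were acknowledged \cite{Fang,OneP}. With $n$ nodes and a period of $\Gamma\ge n$ slots, the resulting schedule has utilization $n/\Gamma$ and \emph{slack} $s=\Gamma-n$. These protocols slow down sharply as the slack vanishes. We ask how fast any protocol with the same feedback can be, both at startup and after faults have left the network in an arbitrary state.

We build on Dester's analysis of role-protected threshold slotted ALOHA (RP-TSA) \cite{Dester}. A contending node attempts with probability about $c/n$ per slot and permanently keeps the position of its first success. Mean acquisition takes order $n^2$ slots at fixed slack and order $n\log n$ slots at linear slack. A finite collision limit permits recovery from arbitrary states, but the proof in \cite{Dester} gives no polynomial bound on its duration.

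Faster methods use more information or solve a different task. Self-adaptive threshold ALOHA (SATA) reaches zero slack in $O(n\log n)$ slots \cite{SATA}. Its nodes hear a broadcast success bit in every slot and know the initial network state. Stations that can listen can number themselves in linear time \cite{Nakano}, and the self-stabilizing slot assignments of \cite{Leone,Petig} use carrier sensing or control packets. With only their own acknowledgments (ACKs), $n$ nodes can deliver one packet each in $O(n)$ slots \cite{DeMarco}. There, however, successful nodes leave. In a schedule they stay, and the last contender may have to find one free position among $n$.

For bounded $\Gamma/n$, including zero slack, we prove the following.
\begin{itemize}
\item Recovery from arbitrary states is possible in $O(n\log\log n)$ mean slots. No finite-state protocol has a better order if its long-run attempt rate in the absence of ACKs is $O(1/n)$ per node and slot (Theorem~\ref{thm:recovery}).
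\item From a common start, the optimal mean acquisition time is $\Theta(n)$, with no restriction on attempt rates (Theorem~\ref{thm:startup}).
\item Permanent reservations allow acquisition within $O(n\log n)$ slots of the last activation, in probability. At zero slack, however, their optimal recovery time from conflict-free reservations is $\Theta(n^2/\log n)$, which a retuned RP-TSA attains (Theorem~\ref{thm:permanent}).
\end{itemize}
Table~\ref{tab:compare} compares the guarantees. The results are asymptotic, and the constants are large.

Several ingredients have precedents. Global reset is a standard route to self-stabilization \cite{Awerbuch}, and forced collisions carry messages in multiplayer bandits \cite{Boursier}. Access probabilities that increase with age, and coordination by a leader, appear in \cite{DeMarco}. Repeated squaring of the backlog underlies known $\log\log n$ bounds for batch contention \cite{MacKenzie,Bender}, and an $\Omega(\log\log n)$ energy bound appears in \cite{Jiang}. We prove the versions that we need. The new steps are to complete a schedule with no spare slot, using unaligned clocks and no listening, and to convert a bound on attempts into a matching bound on recovery time.

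\begin{table*}[t]
\centering
\caption{Mean number of slots to a collision-free schedule at zero slack.}
\label{tab:compare}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Protocol & Feedback & Initial configuration & Mean time\\
\midrule
RP-TSA, $p\sim c/n$ \cite{Dester} & Own ACKs & Common start & $\Theta(n^2)$\\
SATA \cite{SATA} & Broadcast bit in every slot & Known to all nodes & $O(n\log n)$\\
Theorem~\ref{thm:startup} & Own ACKs & Common start & $\Theta(n)$\\
Theorem~\ref{thm:recovery} & Own ACKs & Arbitrary and unknown (worst case) & $\Theta(n\log\log n)$\\
Corollary~\ref{cor:small}, $O(\log n)$ bits per node & Own ACKs & Arbitrary and unknown (worst case) & $O(n\log n)$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Network Model and Protocol}
\label{sec:model}

\subsection{Collision channel and protocols}

There are $n\le\Gamma$ saturated nodes and slots $t=0,1,\ldots$; time $t$ is the instant before slot $t$. A transmitter receives an ACK exactly when no other node transmits in its slot. A silent node observes nothing.

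A \emph{protocol} specifies a finite set of node states, a transmission probability for each state, and a transition law for each observation: silence, ACK, or failure. All nodes run the same protocol with independent random choices. The protocol may depend on $n$ and $\Gamma$, and its number of states is unrestricted. Every clock or counter is part of the state. A \emph{configuration} assigns a state to each node.

A \emph{phase} is a residue class of slots modulo $\Gamma$, and a \emph{frame} is a block of $\Gamma$ consecutive slots. A node stores a phase as a countdown, so no common frame origin is needed. Logarithms without a subscript are natural.

\subsection{Acquisition, recovery, and outage rate}

The \emph{acquisition time} $\tau$ is the least $t$ such that, from slot $t$ onward, each node transmits exactly in the slots of one phase and these phases are distinct. Thus
\begin{equation}
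 \text{every node receives an ACK before time }\tau+\Gamma .
 \label{eq:ack}
\end{equation}
In a \emph{common start}, all nodes begin in one designated state. The \emph{recovery time} is
\[
 \Trec=\max_x\E_x\tau ,
\]
where $x$ ranges over all configurations.

The \emph{outage chain} is the Markov chain followed by a node that never receives an ACK. The \emph{outage rate} is the largest per-slot transmission probability under a stationary law of this chain. It measures the long-run energy use of a node whose receiver is off, and it places no limit on transient bursts. RP-TSA and its collision-limit variants have outage rate $O(1/n)$ when $p=O(1/n)$. So does any learner that attempts once per frame.

Driving the outage chain with a node's own random choices gives its \emph{outage run}. The node follows this run until its first ACK.

\subsection{The four-mode cycle}
\label{sec:cycle}

Fix $c>0$ and set
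\begin{equation}
 \begin{gathered}
 w=\lceil\max\{4,1/c\}\,\Gamma\rceil,\\
 \ell=\lceil\log_2\log_2w\rceil,\qquad \Delta=8\ell w .
 \end{gathered}
 \label{eq:parameters}
\end{equation}
A \emph{setup program} runs for exactly $L$ local slots and outputs a phase. It begins and ends with $\Delta$ silent slots. In between, it contains an \emph{announcement}, in which the node transmits in $\Gamma$ consecutive slots whatever it observes. The program is \emph{valid} if its outputs are distinct with probability at least $1/2$ whenever at most $\Gamma$ nodes run it in isolation, from fixed start times that differ by at most $\Delta$.

Given such a program, each node cycles through four modes.
\begin{enumerate}
\item \emph{Probe.} Divide local time into windows of $w$ slots, and transmit in one uniformly drawn slot of each window. After an ACK, enter setup.
\item \emph{Setup.} Reinitialize all variables and run the setup program. Then become scheduled.
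\item \emph{Scheduled.} Transmit in the output phase. After a failure, enter reset.
\item \emph{Reset.} Transmit in $R=L+\Gamma$ consecutive slots. Then enter probe.
\end{enumerate}
An initial state may have any mode and any values of the variables within their ranges. The mode timers always advance, so an initial setup ends within $L$ slots and an initial reset within $R$ slots. Without ACKs, a node eventually probes forever. The outage rate is therefore $1/w\le c/\Gamma$.

\subsection{Rising access}

The first subroutine is RP-TSA with an age-dependent access probability. A contending node activated $u\ge0$ slots ago attempts with probability
\begin{equation}
 p(u)=\min\Bigl\{q,\ \frac{e^{u/(100\Gamma)}}{25\Gamma}\Bigr\},
 \label{eq:rising}
\end{equation}
where $q\in(0,1)$ is a cap. After an ACK, it transmits every $\Gamma$ slots regardless of collisions. Reserved phases are therefore distinct.

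\subsection{Signaling rounds}

The second subroutine lets a leader send private words to a set of participants. Its parameters are a period $P$, a repetition count $J$, a word length $b$, and a bound $\delta$ on the differences between start times. It lasts $(J+b+1)P+3\delta$ local slots.

During its first $JP$ slots, a participant attempts with probability $1/P$ per slot. After an ACK it is \emph{registered}, and it then transmits exactly every $P$ slots until the round ends. Participants that do not register fall silent.

The leader waits until its local time $JP+2\delta$ and then transmits in $P$ consecutive slots. The slots in which it fails are the \emph{markers}. For each marker $t$ it chooses a $b$-bit word, and it transmits in slot $t+jP$ exactly when bit $j$ of that word is one. A registered node takes its first failure at local time at least $JP+\delta$ as its marker. It reads its next $b$ outcomes as its word.

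\section{Finite-Population Estimates}
\label{sec:estimates}

We use the following Chernoff bound. Let $\xi_1,\ldots,\xi_N\in[0,q]$ be adapted, each with conditional mean at least $\mu/N$ unless the process has already been stopped. Then
\begin{equation}
 \Pp\Bigl\{\text{not stopped},\ \sum_i\xi_i<\mu/2\Bigr\}\le e^{-\mu/(8q)}.
 \label{eq:chernoff}
\end{equation}
Indeed, before stopping, $2^{-\xi_i/q}$ has conditional mean at most $1-\mu/(2qN)$, and Markov's inequality applies to the product.

\subsection{From arbitrary states to approximate agreement}

\begin{lemma}[Probing]
\label{lem:probe}
Suppose all nodes are in probe mode, with arbitrary timers. With probability $1-o(1)$ as $\Gamma\to\infty$, uniformly in $n\le\Gamma$, all of them enter setup within $\Delta$ slots.
\end{lemma}

\begin{IEEEproof}
A node that enters setup is silent for the rest of these $\Delta$ slots. Divide them into $4\ell$ blocks of length $2w$, and suppose $m$ nodes are probing when a block begins. Each has a complete, freshly drawn window in the block. The other probing nodes draw at most $2(m-1)$ slots inside that window. Each node therefore remains in probe mode with probability at most $2m/w$.

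Let $Y_j$ be $2/w$ times the probing population after $j$ blocks. Then $Y_j\le1/2$ and $\E[Y_{j+1}\mid\text{past}]\le Y_j^2$. Hence $\E Y_{2\ell}\le2^{-2\ell}$, and $Y_{2\ell}\le2^{-\ell}$ except with probability $2^{-\ell}$.

Put $y_j=2^{-\ell(3/2)^j}$. Given $Y_{2\ell+j}\le y_j$, Markov's inequality bounds the probability of $Y_{2\ell+j+1}>y_{j+1}$ by $\sqrt{y_j}$. These bounds sum to $o(1)$. Finally, $y_{2\ell}\le2^{-2^\ell}\le1/w$, so $Y_{4\ell}\le y_{2\ell}$ forces $Y_{4\ell}=0$.
\end{IEEEproof}

\begin{proposition}[Recovery from a valid setup]
\label{prop:cycle}
For large $\Gamma$, the four-mode cycle with a valid setup program satisfies
\[
 \Pp_x\{\tau>12kL\}\le(7/8)^k
\]
for all $n\le\Gamma$, all configurations $x$, and all integers $k\ge0$.
\end{proposition}

\begin{IEEEproof}
Consider three events:
\begin{itemize}
\item[(A)] all nodes are probing;
\item[(B)] all nodes are scheduled in distinct phases;
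\item[(C)] some node passes from scheduled to reset mode.
\end{itemize}
Once (B) holds, it holds forever.

\emph{Step 1: (C) leads to (A) within $2R$ slots.} Let a reset begin at time $t$, and let $t'\ge t+R$ be the first later time with no node in reset. Every slot of $[t,t')$ carries a reset transmission, so no node leaves probe mode in this interval. A node that is in setup or scheduled at time $t$ makes a scheduled attempt before time $t+L+\Gamma=t+R$. That attempt fails, so the node begins its reset by time $t+R$. No other resets can begin in the interval. Thus $t'\le t+2R$, and all nodes are probing at time $t'$.

\emph{Step 2: with probability at least $1/2$, one of the three events occurs by time $R+3L+2w$.} Condition on the history until $t_1=R+2L$, and suppose none has occurred. At time $R$ no node is in reset and not all are probing. Hence some node $v$ is scheduled from time $R+L$ until (C) occurs. If any node begins setup at a time $t\ge R+L$, its announcement covers the phase of $v$, so (C) occurs by time $t+L$.

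This settles the case in which some node is in setup at time $t_1$. If all nodes are scheduled at $t_1$, two share a phase and (C) occurs within $\Gamma$ slots.

In the remaining case, all nodes are scheduled or probing, and we fix a probing node. Its next freshly drawn slot precedes time $t_1+2w$. With probability at least $1-2\Gamma/w\ge1/2$, no other probing node draws that slot. Then, by the end of the slot, either a scheduled node has failed or a probing node has received an ACK. In both cases (C) occurs within $L$ further slots.

\emph{Step 3.} Since $R\le2L$ and $2w\le L$, Steps 1 and 2 give (A) or (B) by time $10L$ with probability at least $1/2$. After (A), Lemma~\ref{lem:probe} gives setup start times within $\Delta$ of each other with probability $1-o(1)$. These times do not depend on the random choices of the setup program. Its opening and closing silences separate its transmissions from those of probing and scheduled nodes. Validity now gives (B) within $\Delta+L\le2L$ slots with probability at least $1/4$. Thus (B) holds by time $12L$ with probability at least $1/8$ from every configuration, and the Markov property completes the proof.
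\end{IEEEproof}

\subsection{The load under rising access}

Let node $i$ be activated at a fixed time $a_i$, and put $p(u)=p(0)$ for $u<0$. Define the \emph{load}
\[
 W(t)=\sum_{i\text{ unreserved at time }t}p(t-a_i).
\]
Nodes not yet activated contribute at most $1/25$ in total.

\begin{lemma}[Load stability]
\label{lem:load}
Suppose $W(t)\le1/4$. Then $W\le1/2$ throughout the next frame, and
\[
 \Pp\{W(t+\Gamma)>1/4\mid\text{past}\}\le e^{-1/(1600q)}.
\]
This probability is zero if no activated node is contending at time $t$.
\end{lemma}

\begin{IEEEproof}
Each term of $W$ grows by a factor of at most $e^{1/100}$ in a frame. This proves the first claim and settles the case $W(t)\le6/25$, which includes the last claim.

Otherwise, let $v_1,\ldots,v_m\le q$ be the terms at time $t$ of the activated contenders. Their sum is at least $1/5$. Since $\Gamma\ge n$, at least $m$ phases are free at time $t$, and each is still free when the frame reaches it. In the $j$th such slot, $j\le m$, set $\xi_j=v_i$ if contender $i$ succeeds, and $\xi_j=0$ if none of these $m$ contenders succeeds. Stop once the sum of the $\xi_j$ reaches $1/400$.

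Before stopping, the set $I$ of remaining contenders has $\sum_{i\in I}v_i\ge1/10$. Each $i\in I$ succeeds with probability at least $v_i/2$, because the load is at most $1/2$. By Cauchy--Schwarz,
\[
 \E[\xi_j\mid\text{past}]\ge\frac12\sum_{i\in I}v_i^2\ge\frac1{200m}.
\]
By \eqref{eq:chernoff}, the sum reaches $1/400$ except with probability $e^{-1/(1600q)}$. When it does,
\[
 W(t+\Gamma)\le e^{1/100}\Bigl(\frac14-\frac1{400}\Bigr)\le\frac14 .
\]
\end{IEEEproof}

A bounded load forces the contending population to shrink as fast as the access probabilities grow. In particular, if $W\le1/4$ and all nodes have reached the cap, at most $1/(4q)$ are still contending.

\subsection{Private words without a common clock}

\begin{lemma}[Signaling]
\label{lem:signal}
In a signaling round, markers correspond bijectively to registered nodes. Each registered node identifies its marker and receives its word without error. Suppose also that there are at most $P/2$ participants.
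\begin{enumerate}
\item[(a)] All register, except with probability at most $Pe^{-J/4}$.
\item[(b)] If $\delta=0$ and $J=32$, at most $P/8$ fail to register, except with probability at most $e^{-P/8}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Registered nodes keep transmitting while any node contends, so they occupy distinct residues modulo $P$. When a node reaches local time $JP+\delta$, all contention has ended, and only the leader can make it fail. In that node's clock, all transmissions of the leader lie between time $JP+\delta$ and the end of the round. The leader's first $P$ transmissions meet each registered node exactly once. This proves the claims about markers and words.

Among any $P$ consecutive slots, at least $P/2$ are unreserved when reached. In such a slot, a given contender succeeds with probability at least $1/(2P)$. It therefore fails to register with probability at most $(1-1/(2P))^{JP/2}\le e^{-J/4}$, which gives (a).

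For (b), stop when at most $P/8$ contenders remain. Until then, each unreserved slot registers a node with probability at least $1/16$. There are at least $16P$ such slots, and fewer than $P/2$ registrations occur if the process is never stopped. Apply \eqref{eq:chernoff} with $q=1$ and $\mu=P$.
\end{IEEEproof}

\section{Acquisition and Recovery Laws}
\label{sec:laws}

\subsection{Arbitrary states: the $n\log\log n$ law}

\begin{theorem}[Recovery]
\label{thm:recovery}
Fix $c>0$.
\begin{enumerate}
\item[(a)] For all large $\Gamma$ there is a protocol, depending only on $\Gamma$ and $c$, with outage rate at most $c/\Gamma$ and
\[
 \Trec=O(\Gamma\log\log\Gamma)
\]
uniformly in $n\le\Gamma$. A node's state has $O(\Gamma)$ bits.
\item[(b)] Suppose $\Gamma/n$ is bounded as $n\to\infty$. Every protocol with outage rate at most $c/n$ satisfies
\[
 \Trec\ge(1-o(1))\,\frac nc\log_2\log n .
\]
\end{enumerate}
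\end{theorem}

The proof is in Appendix~\ref{app:recovery}. The upper bound avoids the search for the last free phases. Rising access places all but $O(\Gamma/\log\Gamma)$ nodes in $O(\log\log\Gamma)$ frames. A leader then finds every free phase in one scan and sends $O(\log\Gamma)$ bits to each remaining node. Each word is an offset from a marker that both ends observed, so their clocks need not agree.

For the lower bound, a node must be prepared to make about $\log_2\log n$ unacknowledged attempts. After a long outage it cannot tell when these attempts are needed, so it can only make them at its outage rate.

The protocol in (a) does not use $n$. Its bound therefore also applies from the last join, departure, or feedback error, provided at most $\Gamma$ nodes remain.

Some limit on the outage rate is necessary for fast recovery. Appendix~\ref{app:permanent} shows that, for bounded $\Gamma/n$, a rate of at least $3\log n/n$ forces $\Trec\ge(1-o(1))n^2$. We do not determine the optimum when intermediate rates are allowed. By Theorems~\ref{thm:recovery} and~\ref{thm:startup}, it lies between $\Omega(n)$ and $O(n\log\log n)$.

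\subsection{Common start: a bounded number of frames}

\begin{theorem}[Startup]
\label{thm:startup}
Suppose $\Gamma/n$ is bounded as $n\to\infty$. From a common start, every protocol has $\E\tau=\Omega(n)$. There is a protocol with $\E\tau=O(n)$ from a common start that also satisfies Theorem~\ref{thm:recovery}(a).
\end{theorem}

Appendix~\ref{app:startup} gives the proof. With an exact common clock, the leader halves the unassigned population in each round. Round $j$ needs only $O(j+1)$ bits per participant, so the total length is linear. At zero slack, the expected number of slots that deliver no packet is then $O(n)$ over the entire infinite horizon.

\subsection{What permanent reservations allow}

A protocol has \emph{permanent reservations} if its states consist of contending states and $\Gamma$ scheduled countdown states. A node contends in any manner until its first ACK and then transmits exactly every $\Gamma$ slots forever. A configuration is \emph{conflict-free} if its scheduled nodes have distinct phases. Let $\sigma$ be the first time at which all nodes hold reservations. From a conflict-free configuration, $\tau\le\sigma$.

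\begin{theorem}[Permanent reservations]
\label{thm:permanent}
The following hold for all large $\Gamma$.
\begin{enumerate}
\item[(a)] Let $n\le\Gamma$ nodes be activated at arbitrary fixed times, the last at time $a$, and run rising access with $q=1/(4800\log\Gamma)$. For an absolute constant $C$ and all integers $k\ge1$,
\[
 \Pp\{\sigma>a+kC\Gamma\log\Gamma\}\le4^{-k}+1/\Gamma .
\]
\item[(b)] If $\Gamma/n$ is bounded, every protocol with permanent reservations, whatever its outage rate, has a conflict-free configuration $x$ with
\[
 \E_x\tau\ge\frac{n^2}{6(s+1)\log n}-\Gamma .
\]
\item[(c)] If $\Gamma=n$, RP-TSA with $p=\log n/(2n)$ has $\E_x\tau=O(n^2/\log n)$ for every conflict-free $x$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:permanent}. By (a), the quadratic startup time of RP-TSA comes from its constant access probability. By (b), its slow recovery comes from permanence itself. At fixed slack, near-linear recovery requires scheduled nodes to react to collisions.

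\begin{corollary}[Small memory]
\label{cor:small}
For fixed $c>0$ and large $\Gamma$, there is a protocol with $O(\log\Gamma)$ bits of state, outage rate at most $c/\Gamma$, and $\Trec=O(\Gamma\log\Gamma)$ for all $n\le\Gamma$.
\end{corollary}

\begin{IEEEproof}
Let the setup program consist of an announcement and then $\Delta+\lceil C\Gamma\log\Gamma\rceil$ slots of rising access, with $\Delta$ silent slots before, between, and after them. A node outputs its reserved phase, or a default phase if it has none. Theorem~\ref{thm:permanent}(a) with $k=1$ shows that the program is valid. It stores a bounded number of counters, and Proposition~\ref{prop:cycle} applies.
\end{IEEEproof}

\section{Conclusion}

Own acknowledgments suffice to reach full utilization in a bounded mean number of frames from a common start, and in $O(\log\log n)$ frames from any configuration. The first order is optimal, and the second is optimal at outage rate $O(1/n)$. Linear slack improves neither. The tradeoff between slack and recovery time is unavoidable when reservations are permanent. Our recovery protocol restarts the whole network after a single failed scheduled attempt, so persistent feedback errors remain untreated. It is also open whether logarithmic memory suffices for the optimal orders, and what recovery time is optimal when the outage rate is unrestricted.

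\appendices

\section{Proof of Theorem~\ref{thm:recovery}}
\label{app:recovery}

\subsection{Upper bound}

By Proposition~\ref{prop:cycle}, it suffices to construct a valid setup program of length $O(\Gamma\log\log\Gamma)$. Put
\[
 B=\lceil\log_2\Gamma\rceil,\qquad M=\lceil\Gamma/B\rceil .
\]
The program has five stages, with $\Delta$ silent slots before, between, and after them. When start times differ by at most $\Delta$, different stages never overlap. Local times below are measured from the start of the stage. Nodes maintain their countdowns while silent, and a node that obtains no phase outputs a default one.

\emph{1) Announcement.} Every node transmits for $\Gamma$ slots.

\emph{2) Election.} This stage lasts $2\Delta$ slots. In its first $\Delta$ slots, a node attempts with probability $1/(2\Gamma)$. After an ACK it becomes leader and transmits in every remaining slot of the stage. These transmissions cover all remaining attempts of the other nodes, so there is at most one leader. While there is none, a fixed node succeeds in each of its $\Delta$ slots with probability at least $1/(4\Gamma)$. The election fails with probability at most $e^{-\Delta/(4\Gamma)}=o(1)$.

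\emph{3) Bulk reservation.} The nonleaders run rising access with $q=1/(2M)$ for
\[
 F=\Delta+\Gamma+\lceil100\Gamma\log(13B)\rceil
\]
slots. Count frames from the first nonleader's start, when $W\le1/25$. By Lemma~\ref{lem:load}, $W\le1/4$ at all frame boundaries up to time $F$, except with probability $(F/\Gamma)e^{-M/800}=o(1)$.

At the last such boundary, every age is at least $100\Gamma\log(13B)$. Since $13B/(25\Gamma)\ge q$, all nodes have reached the cap, and at most $1/(4q)=M/2$ are unreserved. Nodes stop contending at local time $F$. Those with reservations keep transmitting for $\Delta$ more slots, so late reservations also remain distinct.

\emph{4) Census.} This stage lasts $2\Delta+\Gamma$ slots. Nodes with reservations transmit in their phases throughout. The leader transmits in its local slots $\Delta,\ldots,\Delta+\Gamma-1$, which lie inside every node's stage. Its ACKs identify exactly the free phases, relative to its own clock.

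\emph{5) Completion.} The leader and the unreserved nonleaders run a signaling round with $P=M$, $J=8B$, $b=B$, and $\delta=\Delta$. By Lemma~\ref{lem:signal}(a), all participants register except with probability $Me^{-2B}\le1/\Gamma$.

Since $n\le\Gamma$, the leader can choose distinct free phases for itself and for all markers. If it assigns phase $\varphi$ to marker $t$, it sends the word $(\varphi-t)\bmod\Gamma$. The recipient adds this offset to its marker slot. The offset does not depend on the clock origin, so the recipient obtains phase $\varphi$.

The outputs are distinct with probability $1-o(1)$. The length is
\[
 L=O(\Delta+\Gamma\log B+BM)=O(\Gamma\log\log\Gamma).
\]
The leader stores the free phases, markers, and words in $O(\Gamma)$ bits. The other nodes use $O(\log\Gamma)$ bits.

\subsection{Lower bound}

The next lemma is a bound of the type in \cite{MacKenzie,Jiang}. It allows arbitrary dependence among a node's attempts and arbitrary behavior after success.

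\begin{lemma}
\label{lem:attempts}
Fix $\varepsilon>0$. Let $h\le n\log n$ and $1\le k\le(1-\varepsilon)\log_2\log n$ be integers. Let $A_1,\ldots,A_n$ be independent, identically distributed subsets of $\{0,\ldots,h-1\}$ with $\E|A_1|\le k$. Suppose that, in the first $h$ slots, node $i$ transmits exactly in $A_i$ until its first ACK. Then, with probability $1-o(1)$, some node receives no ACK in these slots.
\end{lemma}

\begin{IEEEproof}
Choose disjoint groups $G_1,\ldots,G_{k+1}$ of $g=\lfloor n/(k+1)\rfloor$ nodes. Let $a_j(A)$ be the $j$th smallest element of $A$, or $\infty$ if there is none. Set $\mathcal E_0=\{A:|A|\le k\}$, and for $1\le j\le k$ define
\begin{align*}
 Z_j&=\{a_j(A_i):i\in G_j,\ A_i\in\mathcal E_{j-1}\},\\
 \mathcal E_j&=\{A\in\mathcal E_{j-1}:a_j(A)\in Z_j\}.
\end{align*}
The family $\mathcal E_j$ depends only on the first $j$ groups.

We claim that a node in a group after $G_j$, with its set in $\mathcal E_j$, succeeds in none of the first $j$ slots of its set. By induction it succeeds in none of the first $j-1$. If it has a $j$th slot, that slot equals $a_j(A_i)$ for some $i\in G_j$ with $A_i\in\mathcal E_{j-1}$. By induction, node $i$ has had no earlier ACK, so it also transmits there. This proves the claim. It remains to find a node of $G_{k+1}$ with its set in $\mathcal E_k$.

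Let $\mu$ be the law of $A_1$, and put $\mu_j=\mu(\mathcal E_j)$. Markov's inequality gives $\mu_0\ge1/(k+1)$. Condition on the first $j-1$ groups. For each of the $h+1$ possible values $v$, let
\[
 \nu_v=\mu\{A\in\mathcal E_{j-1}:a_j(A)=v\}.
\]
Then $\mu_j=\sum_v\nu_v\mathbf 1\{v\in Z_j\}$. Using $(1-x)^g\le1/(1+gx)$ and Cauchy--Schwarz, its conditional mean $\bar\mu_j$ satisfies
\begin{align*}
 \bar\mu_j&=\sum_v\nu_v\bigl(1-(1-\nu_v)^g\bigr)\\
 &\ge\sum_v\frac{g\nu_v^2}{1+g\nu_v}\ge2\theta\mu_{j-1}^2,
 \qquad\theta=\frac{g}{2(h+1+g)}.
\end{align*}
The indicators have nonpositive covariances, since $(1-x-y)^g\le(1-x)^g(1-y)^g$. Together with $x(1-x)^g\le1/g$, this bounds the conditional variance by $\bar\mu_j/g$. Chebyshev's inequality gives $\mu_j\ge\bar\mu_j/2$ except with probability $4/(g\bar\mu_j)$.

Let $z_0=1/(k+1)$ and $z_j=\theta z_{j-1}^2$, a decreasing sequence. It follows that $\mu_k\ge z_k$ except with probability $2k/(gz_k)$. Now $\log(1/(\theta z_0))=O(\log\log n)$ and $2^k\le(\log n)^{1-\varepsilon}$, so
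\[
 z_k\ge(\theta z_0)^{2^k}=n^{-o(1)}.
\]
The exceptional probability is thus $o(1)$. Given $\mu_k\ge z_k$, the last group contains a set in $\mathcal E_k$ except with probability $e^{-gz_k}=o(1)$.
\end{IEEEproof}

Draw the initial states independently from a stationary law of the outage chain. Fix $0<\varepsilon<1/2$, and put
\[
 h=\Bigl\lfloor(1-2\varepsilon)\frac nc\log_2\log n\Bigr\rfloor,\qquad k=\lceil ch/n\rceil .
\]
Let $A_i$ be the set of slots before time $h$ in which the outage run of node $i$ transmits. Stationarity gives $\E|A_i|\le ch/n\le k$, so Lemma~\ref{lem:attempts} applies for large $n$. By \eqref{eq:ack}, $\tau>h-\Gamma$ with probability $1-o(1)$. Since $\Gamma=o(h)$, some deterministic configuration has $\E_x\tau\ge(1-o(1))h$. Letting $\varepsilon\downarrow0$ proves (b).

\section{Proof of Theorem~\ref{thm:startup}}
\label{app:startup}

\subsection{Upper bound}

We add a startup program to the protocol of Appendix~\ref{app:recovery}. It lasts $O(\Gamma)$ slots, ends in scheduled mode, and is never reentered. It therefore leaves the outage rate unchanged and adds only $O(\Gamma)$ to $\Trec$. From a common start all clocks agree, so $\delta=0$ and no separating silences are needed.

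First run the election for $\Gamma$ slots, with attempt probability $1/(2\Gamma)$ and with the winner transmitting in all remaining slots. While there is no leader, each slot elects one with probability at least $n/(4\Gamma)$. The election fails with probability at most $e^{-n/4}$. The leader takes phase zero and records all later assignments.

Let $m_j=\lceil2^{-j}\Gamma\rceil$, and let $j_*$ be the first index with $m_j\le M/2$. Round $j<j_*$ will reduce the number of unassigned nodes from at most $m_j$ to at most $m_{j+1}$. Put
\[
 r=\lceil m_j/4\rceil,\qquad
 d_j=\Bigl\lceil\frac\Gamma r\Bigl(3+2\log\frac\Gamma r\Bigr)\Bigr\rceil .
\]
Give each of $2m_j$ positions a list of $d_j$ phases, so that the lists of any $r$ positions together meet every set of $r$ phases. Such lists exist by the standard random construction of a disperser: independent uniform entries violate the requirement with probability at most
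\[
 \binom{2m_j}{r}\binom{\Gamma}{r}\Bigl(1-\frac r\Gamma\Bigr)^{rd_j}
 \le\Bigl(\frac{2e^2\Gamma^2}{r^2}e^{-rd_j/\Gamma}\Bigr)^r<1 .
\]
The lists are a fixed, read-only part of the protocol.

The unassigned nodes run a signaling round with $P=2m_j$, $J=32$, and $b=\lceil\log_2(d_j+1)\rceil$. Because $\delta=0$, a registered node knows the position of its marker among the leader's first $P$ transmissions, and hence its list. The leader takes a maximal matching between registered nodes and free phases on their lists. It sends each node the index of its phase, or zero if the node is unmatched.

Fewer than $r$ registered nodes are unmatched. Otherwise at least $r$ phases would still be free, since $\Gamma\ge n$, and the matching could be extended. By Lemma~\ref{lem:signal}(b), at most $m_j/4$ nodes fail to register, except with probability $e^{-m_j/4}\le e^{-M/8}$. At most
\[
 r-1+m_j/4\le m_j/2\le m_{j+1}
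\]
nodes then remain unassigned.

Since $\Gamma/r\le2^{j+2}$, the word length is $O(j+1)$. These rounds have total length
\[
 O\Bigl(\Gamma\sum_{j\ge0}(j+1)2^{-j}\Bigr)=O(\Gamma).
\]
Finish with the completion stage of Appendix~\ref{app:recovery} at $\delta=0$, which takes $O(BM)=O(\Gamma)$ slots. The whole program fails with probability $O(1/\Gamma)$. A failure costs $O(\Gamma\log\log\Gamma)$ further mean slots by Theorem~\ref{thm:recovery}(a). Hence $\E\tau=O(\Gamma)=O(n)$.

\subsection{Lower bound}

Fix an integer $t$, and let $U_i$ be the first slot at or after $t$ in which the outage run of node $i$ transmits. From a common start, these variables are independent and identically distributed. Let $N$ count their distinct values in $[t,t+\Gamma)$. By concavity,
\[
 \E N\le\Gamma\bigl(1-(1-1/\Gamma)^n\bigr)
 =\sum_{i=0}^{n-1}(1-1/\Gamma)^i .
\]
Because $\Gamma/n$ is bounded, this is at most $(1-2\eta)n$ for a constant $\eta>0$ and all large $n$.

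At least $n-t$ nodes have no ACK before time $t$. If $\tau\le t$, their values $U_i$ are distinct and lie in $[t,t+\Gamma)$, so $N\ge n-t$. For $t=\lfloor\eta n\rfloor$, Markov's inequality gives
\[
 \Pp\{\tau\le t\}\le\frac{1-2\eta}{1-\eta}\le1-\eta .
\]
Thus $\E\tau\ge\eta^2n$.

\section{Proof of Theorem~\ref{thm:permanent}}
\label{app:permanent}

We first recall the weighted-opportunity argument of \cite{Dester}. Run RP-TSA with access probability $p$ from a conflict-free configuration with $m_0$ contenders. Give weight $1/m$ to each free slot reached while $m$ nodes contend. A frame that begins with $m$ contenders has at least $m$ free slots, so every frame completed before $\sigma$ has weight at least one. The mean number of free slots spent at level $m$ is $1/(mp(1-p)^{m-1})$. Therefore
\begin{equation}
 \E\sigma\le\Gamma\Bigl(1+\frac1p\sum_{m=1}^{m_0}\frac{(1-p)^{-(m-1)}}{m^2}\Bigr).
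 \label{eq:work}
\end{equation}

\emph{Part (a).} Count frames from the first activation, and call a frame boundary \emph{light} if $W\le1/4$ there. The first boundary is light. A node reaches the cap within $100\log(25\Gamma)$ frames of its activation. Afterward, if it is contending at a light boundary, it succeeds in the next frame with probability at least $q/2$. The expected number of light boundaries at which some activated node contends is thus $O(\Gamma\log\Gamma)$.

By Lemma~\ref{lem:load}, each of these is followed by a boundary that is not light with probability at most $\Gamma^{-3}$, and no other light boundary can be. All boundaries are therefore light, except with probability at most $1/\Gamma$.

Consider the first boundary after time $a+100\Gamma\log(25\Gamma)$. If it is light, at most $1/(4q)$ nodes contend, and from then on they run RP-TSA with $p=q$. By \eqref{eq:work}, the remaining mean time is at most $\Gamma(1+4/q)=O(\Gamma\log\Gamma)$. The same bound holds from every later configuration. Repeated use of Markov's inequality proves (a).

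\emph{Part (b).} The contending states are closed under the outage chain. Choose a stationary law $\pi$ on them, and let $\lambda$ be its transmission probability.

Suppose $\lambda\ge3\log n/n$, and draw all $n$ states independently from $\pi$. In a given slot, exactly one outage run transmits with probability
\[
 n\lambda(1-\lambda)^{n-1}=O(n^{-3}\log n),
\]
because the left side decreases in $\lambda$ for $\lambda\ge1/n$. With probability $1-o(1)$, no ACK occurs in the first $n^2$ slots. By \eqref{eq:ack}, $\E\tau\ge(1-o(1))n^2$. This argument applies to any stationary law of any protocol's outage chain.

Suppose instead that $\lambda<3\log n/n$. Schedule $n-1$ nodes on a uniformly random set of distinct phases, and draw the last node's state independently from $\pi$. Each slot is free with probability $(s+1)/\Gamma$, independently of that node's outage run. The node receives an ACK in the first $t$ slots with probability at most
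\[
 \frac{t\lambda(s+1)}{\Gamma}\le\frac tD,\qquad D=\frac{n^2}{3(s+1)\log n}.
\]
By \eqref{eq:ack}, $\Pp\{\tau+\Gamma\le t\}\le t/D$ for all $t\ge0$, so $\E\tau+\Gamma\ge D/2$. In both cases, averaging yields a deterministic conflict-free configuration with the stated bound.

\emph{Part (c).} Take $p=\log n/(2n)$ in \eqref{eq:work}. The factor $(1-p)^{-(m-1)}$ is $O(1)$ for $m\le1/p$ and $O(\sqrt n)$ for all $m\le n$. The sum is therefore $O(1+p\sqrt n)=O(1)$, and $\E\tau\le\E\sigma=O(n/p)=O(n^2/\log n)$.

\end{document}
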